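# The largest eigenvalue of random directed networks with degree correlations and reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markovian approximation estimates the largest eigenvalue $\lambda$ of an adjacency matrix from the statistics of neighboring degrees. We study its validity for random networks of $N$ nodes in which different pairs of nodes are independent, the link probabilities are arbitrary, and opposite links are nonnegatively correlated. We prove that $\lambda$ is asymptotically given by a self-consistent equation whenever a computable bottleneck parameter is sufficiently small. No separate assumption on degrees, rank, spectral gap or symmetry is needed. The equation reduces to the Markovian approximation when opposite links are independent, and otherwise gives the correction due to hubs. Without the bottleneck condition, we bound $\lambda$ with high probability, up to an absolute constant, in terms of reciprocated hubs and the mean matrix with $O(\log N)$ realized links inserted. Examples show that bottlenecks can make the approximation fail in either direction.

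## I. INTRODUCTION

Thresholds for synchronization, percolation and epidemic spreading on a network are often set by the largest eigenvalue $\lambda$ of its adjacency matrix. Restrepo, Ott and Hunt [1] proposed estimating it by the mean field value
$$\hat\lambda=\langle d^{in}d^{out}\rangle/\langle d\rangle, \tag{1}$$
where $\langle\cdot\rangle$ averages over nodes. For correlated degrees they proposed a Markovian approximation $\lambda_C$. In undirected uncorrelated networks, Chung, Lu and Vu [2] had proved that $\lambda\approx\hat\lambda$ or $\lambda\approx\sqrt{d_{max}}$ when one of these exceeds the other by a logarithmic factor. The authors of Ref. [1] speculated that hubs matter less in directed networks. They asked for a similarly rigorous range of validity for correlated and directed networks.

Several directed ensembles have since been treated. Burstein [3] counted paths in Chung–Lu networks and in a version with communities. Coste and Stephan [4] located the outlying eigenvalues when the mean matrix has bounded rank, delocalized eigenvectors and entries of order $1/N$, with allowance for factors $N^{o(1)}$. Hazra and Passuello [5] found the outliers and their fluctuations for bounded rank, bounded weights and mean degree above a power of $\log N$. They list power-law weights and growing rank as open. Nonrigorous predictions are given in Refs. [6–8].

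For undirected networks there is a general theory. The matrix concentration inequalities of Refs. [9–11], with Lehner's formula [12], determine $\lambda$ for arbitrary link probabilities once it exceeds a power of $\log N$. For directed networks these inequalities describe singular values. The largest singular value is at least $\sqrt{d_{max}}$, even when $\lambda=0$.

In this paper we treat $\lambda$ itself, for a mean matrix that need not be symmetric, normal or of low rank. We assume that pairs of nodes are independent and that opposite links are nonnegatively correlated. There are three results.

- Theorem 1 gives one asymptotically exact formula for directed, undirected and partly reciprocated networks, under a condition that excludes bottleneck links. Under that condition, hubs can invalidate the Markovian approximation only through reciprocity.
- Theorem 2 drops the condition. With high probability, $\lambda$ exceeds $\max(1,\lambda_C)$ by a large factor only if a reciprocated hub, or a set of $O(\log N)$ links, accounts for the excess. For Markovian networks there is a converse in high moments.
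- Theorem 3 covers sparse networks with independent links, where $\lambda_C>1$ may stay bounded, under a related condition on path counts.

Section II describes the ensemble. Section III derives the formula and proves the theorems. Section IV checks the hypotheses on families of networks and gives examples of failure.

## II. LINK CORRELATIONS

### A. Degree correlations

There are $N\ge2$ nodes. We set $A_{ij}=1$ if there is a link from $i$ to $j$, and $A_{ij}=0$ otherwise. An unordered pair $\{i,j\}$, with $i=j$ allowed, is a *dyad*. We assume throughout that different dyads are independent [14]. The matrix $P=\mathbb EA$ is arbitrary, so it can encode degree correlations, communities or geometry. Self-links are excluded by taking $P_{ii}=0$.

For a nonnegative matrix $X$, let $\lambda(X)$ be its largest eigenvalue, $\|X\|$ its *largest entry*, and $\|X\|_1$ the sum of its entries. Put
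$$\lambda=\lambda(A),\qquad \lambda_C=\lambda(P).$$

Suppose that the nodes fall into $M$ classes according to target degrees and type, and that $P_{ij}$ depends only on the classes of $i$ and $j$. Then $P$ has rank at most $M$. Moreover, $\lambda_C$ is the largest eigenvalue of the $M\times M$ matrix giving the expected number of links from a node of one class into another class. This is the Markovian approximation of Ref. [1], with degrees prescribed in expectation as in Ref. [2]. For $P_{ij}=d_i^{out}d_j^{in}/(N\langle d\rangle)$ it equals $\hat\lambda$.

We use the following standard facts [15]. For a positive vector $f$ and $t>\lambda(X)$,
$$\frac{\operatorname{tr}X^r}{N}\le\lambda(X)^r\le\|X^r\|_1,\qquad \lambda(X)\le\max_i\frac{(Xf)_i}{f_i},\qquad [(t-X)^{-1}]_{jj}\le\frac1{t-\lambda(X)}. \tag{2}$$
Also, $\lambda(X)<t$ is equivalent to $t-X$ having a nonnegative inverse, and to all its principal minors being positive.

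Paths may repeat nodes and links. We write $H\subset A$ if all the links of a set or path $H$ are present. The letter $C$ denotes absolute constants, limits are taken as $N\to\infty$, and $x\gg y$ means $x/y\to\infty$.

### B. Reciprocity

Opposite links are correlated in many real networks [16]. Define $S_{ii}=0$ and
$$S_{ij}=\operatorname{Cov}(A_{ij},A_{ji})\quad(i\ne j),\qquad s_i=\sum_jS_{ij},\qquad s_{max}=\max_is_i. \tag{3}$$
We assume throughout that $S_{ij}\ge0$. Thus $s_i$ is the expected number of reciprocated links at node $i$ in excess of chance. Independent links have $S=0$, and undirected networks have $S_{ij}=P_{ij}(1-P_{ij})$. The matrices $P$ and $S$ determine the ensemble.

## III. LARGEST EIGENVALUE OF CORRELATED NETWORKS

### A. Formulation

The Markovian approximation counts paths as if each step met a fresh part of the network. With reciprocity, a path that has used $i\to j$ is more likely to find $j\to i$ when it returns to $j$. Let $\mathcal S[X]$ be the diagonal matrix with entries $\sum_jS_{ij}X_{jj}$. We correct the path count by setting
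$$m_0=I,\qquad m_{r+1}=Pm_r+\sum_{q=0}^{r-1}\mathcal S[m_q]\,m_{r-1-q}, \tag{4}$$
and we define
$$\lambda_R=\limsup_{r\to\infty}\|m_r\|^{1/r}.$$
When $S=0$, we have $m_r=P^r$ and $\lambda_R=\lambda_C$. We write $m_r(Q)$ for the solution of Eq. (4) with $Q$ in place of $P$ and the same $S$.

A *diagram* is a path in which some steps are paired. The pairs are nested like brackets, and paired steps cross the same dyad in opposite directions. The pairing is therefore specified by a balanced word in three symbols: the two brackets, and $\bullet$ for an unpaired step. The weight of a diagram has a factor $P_{ij}$ for each unpaired step and a factor $S_{ij}$ for each pair.

Decomposing at the first step shows that $(m_r)_{ab}$ is the total weight of diagrams of length $r$ from $a$ to $b$. Concatenation gives $m_qm_r\le m_{q+r}$ entrywise.

The number $\lambda_R$ is also the infimum of the $t>0$ for which some vector $g\ge0$ satisfies
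$$\lambda\big(P+\operatorname{diag}(Sg)\big)<t,\qquad \big[(t-P-\operatorname{diag}(Sg))^{-1}\big]_{ii}\le g_i\quad\text{for all }i. \tag{5}$$
Indeed, for $t>\lambda_R$ the matrix $X=\sum_r m_rt^{-r-1}\ge0$ solves
$$(t-P-\mathcal S[X])X=I,$$
and its diagonal is an admissible $g$. Conversely, the inverse $X$ in Eq. (5) satisfies $tX\ge I+PX+\mathcal S[X]X$. By induction it dominates every partial sum of $\sum_r m_rt^{-r-1}$, so $t\ge\lambda_R$.

The equation for $X$ is the matrix Dyson equation. It is familiar from the Hermitian theory [9–12] and from centered matrices with correlated transposed entries [13].

We have
$$\max(\lambda_C,\sqrt{s_{max}})\le\lambda_R\le\lambda_C+2\sqrt{s_{max}}. \tag{6}$$
The lower bound follows from $m_r\ge P^r$, $(m_2)_{ii}\ge s_i$ and concatenation. For the upper bound when $s_{max}>0$, take $g_i=s_{max}^{-1/2}$ in Eq. (5) and use Eq. (2).

Now fix an integer $k\ge3$ and put
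$$\Lambda=\max_{k/2\le r\le k}(\operatorname{tr}m_r)^{1/r},\qquad \theta=\sum_{r=0}^k\frac{\|m_r\|}{\Lambda^{r+1}}. \tag{7}$$
We call $\theta$ the *bottleneck parameter*. The ratio $(m_r)_{ji}/\Lambda^{r+1}$ compares the paths that would return to a link $i\to j$ with the overall growth of paths. Small $\theta$ means that no single link, wherever it is placed, would be reused appreciably. Every $1\le r\le k$ has a multiple in $[k/2,k]$, so concatenation gives
$$(m_r)_{ii}\le\Lambda^r\qquad(0\le r\le k). \tag{8}$$

**Theorem 1.** *For every ensemble of Sec. II and every $k\ge3$ with $\Lambda>0$,*
$$\Pr\left(N^{-C/k}\le\frac{\lambda}{\lambda_R}\le N^{C/k}\right)\ge1-\frac1N-Ck^2\theta .$$
*In particular, $\lambda/\lambda_R\to1$ in probability if $k^2\theta\to0$ for some $k\gg\log N$.*

Under this last condition, the Markovian approximation is asymptotically correct if and only if $\lambda_R/\lambda_C\to1$. By Eq. (6), it holds when $s_{max}\ll\lambda_C^2$, whatever the largest degree. It fails when $s_{max}\ge(1+\epsilon)\lambda_C^2$ for a fixed $\epsilon>0$.

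### B. Adding links to the mean

Our method is to reveal a path one link at a time and to follow the resolvent of the resulting mean matrix. Suppose that $X$, $X''$ and $X'$ are the inverses of $W$, $W-\beta E_{ji}$ and $W-\beta E_{ji}-\alpha E_{ij}$, where $E_{ij}$ is a matrix unit. The resolvent identity gives
$$X''_{jb}=X_{jb}+\beta X''_{jj}X_{ib},\qquad X'_{jb}=X''_{jb}+\alpha X''_{ji}X'_{jb}.$$
Hence
$$(1-\alpha X''_{ji})\,X'_{jb}=X_{jb}+\beta X''_{jj}X_{ib}. \tag{9}$$

In proving Theorem 1 we may assume $k^2\theta\le10^{-4}$. There are at most $(3N)^r$ closed diagrams of length $r$, so $\Lambda\le3N$.

We work with power series in $z$ modulo $z^{k+1}$, and $\preceq$ denotes coefficientwise inequality. For $f\succeq0$ put
$$|f|=\sum_{r\le k}f_r\Lambda^{-r}.$$
This quantity is monotone, and $|fg|\le|f||g|$. The series $\Gamma_0=\sum_r\|m_r\|z^r$ has $|\Gamma_0|=\theta\Lambda$.

Set $\kappa=730k$ and define $\phi$ and $\Gamma$ by
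$$\phi=1+\kappa z\Gamma_0\phi^{k+2},\qquad \Gamma=\phi^{k+1}\Gamma_0 .$$
Iteration from $\phi=1$ reaches the solution in finitely many steps. Since $e\kappa\theta\le1/(k+2)$, every iterate has $|\phi|\le1+1/(k+2)$. Therefore
$$\phi=(1-\kappa z\Gamma)^{-1},\qquad |\phi|^{k+2}\le e,\qquad |\Gamma|\le e\theta\Lambda. \tag{10}$$

Let $G^0$ be the generating series of diagrams, with an extra factor $\phi$ for each pair. Then $G^0_{ab}\preceq\phi^k\Gamma_0$, and
$$G^0=(I-zP-\Sigma)^{-1},\qquad \Sigma=z^2\phi\,\mathcal S[G^0].$$

**Lemma.** *Let $\Delta\ge0$ have $\|\Delta\|_1\le\kappa$, and let $G^\Delta=(I-z(P+\Delta)-\Sigma)^{-1}$. Then, for all nodes $a,b,j$,*
$$G^\Delta_{ab}\preceq\Gamma,\qquad G^\Delta_{jj}\preceq\phi\,G^0_{jj},\qquad \sum_rm_r(P+\Delta)z^r\preceq G^\Delta. \tag{11}$$

*Proof.* The entries of $G^\Delta=\sum_nG^0(z\Delta G^0)^n$ are dominated by $\phi^k\Gamma_0\sum_n(\kappa z\Gamma)^n=\Gamma$. This is the first claim.

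Splitting a path from $d$ to $c$ at its first visit to $j$ gives $G^\Delta_{dj}G^\Delta_{jc}\preceq G^\Delta_{jj}G^\Delta_{dc}$. Consequently
$$G^\Delta_{jj}=G^0_{jj}+z\sum_{c,d}G^0_{jc}\Delta_{cd}G^\Delta_{dj}\preceq G^0_{jj}+\kappa z\Gamma\,G^\Delta_{jj}.$$
Iterating gives the second claim.

It follows that $z^2\mathcal S[G^\Delta]\preceq\Sigma$, and hence
$$G^\Delta\succeq I+z(P+\Delta)G^\Delta+z^2\mathcal S[G^\Delta]G^\Delta.$$
Comparison with Eq. (4), by induction on the power of $z$, gives the third claim. ∎

### C. Proof of Theorem 1

Choose $r\in[k/2,k]$ with $\operatorname{tr}m_r=\Lambda^r$.

*Step 1: upper bound on $\lambda$.* For a path $\omega$, let $\operatorname{rep}(\omega)$ be its length minus its number of distinct directed links. Put
$$Y=\sum_{\omega\subset A,\ |\omega|=r}729^{\operatorname{rep}(\omega)}.$$
The weight on repetitions will be needed in Step 2.

For a set $H$ of at most $k$ links of positive probability, define
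$$Q^H_{ij}=\begin{cases}729,&(i,j)\in H,\\ \Pr(A_{ij}=1\mid H\subset A),&\text{otherwise.}\end{cases}$$
Then $Q^H\ge P$ and $\|Q^H-P\|_1\le\kappa$. Write $G^H$ for $G^\Delta$ with $\Delta=Q^H-P$. The contribution of $\omega$ to $\mathbb EY$ is the product of $Q^H_{ij}$ over its steps $i\to j$, where $H$ is the set of links used before that step.

Let $|H|<k$ and $P_{ij}>0$. Adding $(i,j)$ to $H$ increases $Q^H$ by $\alpha E_{ij}+\beta E_{ji}$, where $0\le\alpha\le729$. If $H$ has no link in this dyad, then $Q^H_{ij}\beta=S_{ij}$. Otherwise $\beta=0$. Equation (9), with $z\alpha$ and $z\beta$ in place of $\alpha$ and $\beta$, and Eqs. (10) and (11) give
$$G^{H\cup\{(i,j)\}}_{jb}\preceq\phi\big(G^H_{jb}+z\beta\phi\,G^0_{jj}G^H_{ib}\big).$$
Multiplying by $zQ^H_{ij}$ and summing over $j$, we obtain
$$z\sum_jQ^H_{ij}G^{H\cup\{(i,j)\}}_{jb}\preceq\phi\big[(zQ^H+\Sigma)G^H\big]_{ib}\preceq\phi\,G^H_{ib}.$$

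Apply this $r$ times, starting with $H$ empty, and then use $G^H\succeq I$. The part $Y_{ab}$ of $Y$ coming from paths from $a$ to $b$ satisfies $z^r\,\mathbb EY_{ab}\preceq\phi^{2k}\Gamma_0$. Thus
$$\mathbb EY\le e^2N^2\theta\Lambda^{r+1}\le N^3\Lambda^r.$$
With probability at least $1-1/N$, therefore,
$$\lambda^r\le Y\le N^4\Lambda^r. \tag{12}$$

*Step 2: lower bound on $\lambda$.* Let $\gamma$ range over closed diagrams of length $r$ with weight $w(\gamma)>0$. Put $p(\gamma)=\Pr(\gamma\subset A)$ and
$$Z=\sum_{\gamma\subset A}\frac{w(\gamma)}{p(\gamma)},\qquad\text{so that}\qquad \mathbb EZ=\Lambda^r .$$

Both $w$ and $p$ factor over dyads $D$, and $w_D\le p_D$. Indeed, if only the direction $i\to j$ is used, then $w_D$ is a power of $P_{ij}=p_D$. If both directions are used, then $w_D\le\max(S_{ij},P_{ij}P_{ji})$, whereas $p_D=S_{ij}+P_{ij}P_{ji}$.

Condition on the presence of one diagram $\gamma'$. In the conditional mean of the term $\gamma$, a dyad not used by $\gamma'$ contributes $w_D(\gamma)$. A dyad used by $\gamma'$ contributes at most one. Unpair all steps of $\gamma$ on dyads of $\gamma'$. If there are $n$ such steps, at most $3^n$ diagrams give the same result. Hence
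$$\mathbb E[Z\mid\gamma'\subset A]\le\operatorname{tr}m_r(P+\Delta),$$
where $\Delta$ equals $3$ on both directions of each dyad of $\gamma'$ and vanishes elsewhere. Note that $\|\Delta\|_1\le6k$.

Expand each factor $P+\Delta$ in this trace. In every term containing a $\Delta$, mark one such step, rotate the closed diagram so that this step is last, and delete it. With Eqs. (10) and (11), this gives
$$\operatorname{tr}m_r(P+\Delta)-\Lambda^r\le r\|\Delta\|_1\|m_{r-1}(P+\Delta)\|\le6ek^2\theta\Lambda^r .$$
Since $\mathbb EZ^2=\sum_{\gamma'}w(\gamma')\,\mathbb E[Z\mid\gamma'\subset A]$, Chebyshev's inequality yields
$$\Pr(Z<\Lambda^r/2)\le24ek^2\theta. \tag{13}$$

It remains to pass from diagrams to paths. We claim that, for a fixed closed path $\omega$, the sum of $w/p$ over its pairings is at most $27^{\operatorname{rep}(\omega)}$. The sum is bounded by the product of the corresponding sums for its dyads.

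- A dyad with no repetition contributes one, because $p_D$ is either $P_{ij}$ or $P_{ij}P_{ji}+S_{ij}$.
- A dyad with $n\ge1$ repetitions has at most $n+2\le3n$ steps. It has at most $27^n$ pairings, each with $w_D/p_D\le1$.

This proves the claim. The Cauchy–Schwarz inequality now gives $Z^2\le Y\operatorname{tr}A^r\le NY\lambda^r$. Outside the exceptional events of Eqs. (12) and (13),
$$\frac{\Lambda^r}{4N^5}\le\lambda^r\le N^4\Lambda^r. \tag{14}$$

*Step 3: comparison of $\Lambda$ and $\lambda_R$.* Some diagonal entry of $m_r$ is at least $\Lambda^r/N$. Concatenation gives $\lambda_R\ge N^{-2/k}\Lambda$.

For the reverse bound, put $y=N^{-24/k}/\Lambda$ and let $J$ be the matrix of ones. Allow a fourth symbol $*$ in balanced words. Assign matrices to these words by
$$V(\emptyset)=I,\qquad V(\bullet)=yP,\qquad V(*)=yJ/N^2,$$
$$V(uv)=V(u)V(v),\qquad V\big((u)\big)=y^2\mathcal S[V(u)].$$
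The words of length $n$ have total $y^nm_n(P+J/N^2)$. Let $\mathcal B$ be the set of balanced words with length in $(k/2,k]$. By the lemma and $\Lambda\le3N$,
$$\sum_{u\in\mathcal B}V(u)\le(y\Lambda)^{k/2}e\theta\Lambda\,J\le V(*). \tag{15}$$

Start with all balanced words of length at most $k$. In each round, replace every star by a word of $\mathcal B$ in all possible ways, and keep the words that have no star. The matrix $V$ is linear and monotone in the matrix assigned to each star. By Eq. (15), the total of $V$ never increases.

Every balanced word without stars eventually appears. To see this, take a balanced word longer than $k$, and a shortest balanced subword of it that is longer than $k$. That subword is either a concatenation of two shorter balanced words or a bracketed balanced word. In both cases it contains a member of $\mathcal B$. Contract this member to a star, which shortens the word, and repeat until the length is at most $k$. Undoing these contractions produces the original word in finitely many rounds.

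Thus $\sum_ny^nm_n$ converges, and $\lambda_R\le N^{24/k}\Lambda$. Together with Eq. (14), this proves Theorem 1. ∎

### D. Networks with bottlenecks

We now drop the condition on $\theta$. Let $P^H$ be $P$ with its entries in $H$ replaced by ones, and define the random quantities
$$\mu_k=\max_{H\subset A,\ |H|\le k}\lambda(P^H),\qquad \nu_k=\max(1,\sqrt{s_{max}},\mu_k).$$
Thus $\mu_k$ is the Markovian estimate after inserting the $k$ most influential links that actually occur. For a random variable $U\ge0$, write $[U]_k=(\mathbb EU^k)^{1/k}$.

**Theorem 2.** *Consider any ensemble of Sec. II, and let $k$ be a positive integer.*

*(a) If $k\ge\log_2N$, then $[\lambda/\nu_{2k}]_k\le64$. In particular, $\lambda\le128\,\nu_{2k}$ with probability at least $1-1/N$.*

*(b) If $k\ge\log_2N$ and $P$ has rank at most $k$, then $[\nu_k]_{2k}\le C(1+[\lambda]_{4k})$.*

*(c) Suppose that $S=0$ and $t>\lambda_C$, and put $\vartheta=\|(t-P)^{-1}\|$. If $k\vartheta<1$, then*
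$$\mathbb E\lambda^k\le\frac{Nt^k}{1-k\vartheta}.$$

Part (b) applies to every Markovian network with at most $k$ classes. Part (c) is a Chernoff bound for the largest eigenvalue. It gives $\lambda\le(1+o(1))t$ with probability tending to one whenever $\vartheta\log N\to0$.

*Proof.* (a) Fix $x\ge\max(1,\sqrt{s_{max}},\lambda_C)$. Call $H$ *good* if $\lambda(P^H)\le x$. Subsets of good sets are good. For good $H$ let $F^H=(2x-P^H)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $F^H\ge F^\emptyset>0$ and $P^HF^H\le2xF^H$.

Suppose that a good set $H'$ is obtained from $H$ by adding $(i,j)$ and possibly $(j,i)$. Apply Eq. (9) with $W=y-P^H$, for any $y>x$. The case $b=j$ shows that $\alpha X''_{ji}<1$. Since $yX''$ decreases with $y$, we have $\alpha X''_{ji}\le1/2$ at $y=2x$. There also $X''_{jj}\le1/x$, by Eq. (2). Summing Eq. (9) over $b$ gives
$$F^{H'}_j\le2\big(F^H_j+\beta F^H_i/x\big). \tag{16}$$
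Here $\beta\le1$, and $\beta=0$ unless a distinct reverse link was added.

For a path $\omega\subset A$, let $H(\omega)$ consist of all links of $A$ in the dyads crossed by $\omega$. Fix a starting node $a$. Let $U_l$ be the sum of $F^{H(\omega)}$, evaluated at the endpoint, over paths $\omega\subset A$ of length $l$ from $a$ with $H(\omega)$ good.

Consider such a path ending at $i$, and condition on the dyads it has crossed. A further step in one of those dyads contributes at most $P^H_{ij}F^H_j$. The other dyads are independent of the conditioning, and
$$\sum_{j\ne i}\mathbb EA_{ij}A_{ji}\le s_i+(P^2)_{ii}\le2x^2.$$
By Eq. (16), all one-step extensions together have conditional mean at most $8xF^H_i$. Hence $\mathbb EU_k\le(8x)^kF^\emptyset_a$.

If $\nu_{2k}\le x$, every path of length $k$ is counted, so $U_k\ge(A^kF^\emptyset)_a$. Summing over $a$ and using Eq. (2), we find
$$\mathbb E\big[\lambda^k\,\mathbf 1(\nu_{2k}\le x)\big]\le N(8x)^k .$$
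For smaller values of $x$ the event is empty. Since $1\le\nu_{2k}\le N$, splitting its range at powers of two gives $\mathbb E(\lambda/\nu_{2k})^k\le N^216^k\le64^k$. Markov's inequality gives the probability bound.

(b) Let $A'$ be the union of $A$ and an independent copy. Since $S\ge0$, any two disjoint sets of links satisfy
$$\Pr(H_1\subset A)\Pr(H_2\subset A)\le\Pr(H_1\cup H_2\subset A).$$
Assigning each link of a path to one of the two copies therefore gives $\mathbb E\operatorname{tr}(A')^r\le2^rN\,\mathbb E\lambda^r$. The same inequality gives $\mathbb E[\operatorname{tr}(A')^r\mid A]\ge\operatorname{tr}(P^H)^r$ for every $H\subset A$.

We use the following case of Turán's second main theorem [17]. For complex $\zeta_1,\dots,\zeta_n$, some integer $r\in(n,2n]$ satisfies
$$\Big|\sum_i\zeta_i^r\Big|\ge(16e)^{-n}\max_i|\zeta_i|^r.$$
Apply it with $n=2k$ to the eigenvalues of the maximizing $P^H$, whose rank is at most $2k$. With $L=1+[\lambda]_{4k}$, we get
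$$\mathbb E(\mu_k/L)^{2k}\le1+(16e)^{2k}\sum_{2k<r\le4k}2^rN\le C^{2k}.$$
Finally, $s_i\le\mathbb E(A^2)_{ii}\le\mathbb E\lambda^2$. This proves (b).

(c) Repeat (a) with $F^H=(t-P^H)^{-1}\mathbf 1$. Reveal only the links used by the path, so that $\beta=0$. For $|H|\le l\le k$, a geometric series gives $\lambda(P^H)<t$ and $\|(t-P^H)^{-1}\|\le\vartheta/(1-l\vartheta)$. Equation (9) then gives
$$\mathbb EU_{l+1}\le t\,\frac{1-l\vartheta}{1-(l+1)\vartheta}\,\mathbb EU_l\qquad(l<k).$$
The product telescopes, and Eq. (2) finishes the proof. ∎

### E. Sparse directed networks

Since $\theta\ge1/\Lambda$, Theorem 1 requires a growing eigenvalue. For independent links we can omit the term $r=0$. Put
$$\eta=\sum_{r=1}^k\frac{\|P^r\|}{\Lambda^r},\qquad T=\sum_{r=1}^k\frac{\operatorname{tr}P^r}{\Lambda^r}\ge1 .$$

**Theorem 3.** *Suppose that $S=0$, that $\liminf\lambda_C>1$, and that $\Lambda>0$ and $k^2T^2\eta\to0$ for some $k\gg\log N$. Then $\lambda/\lambda_C\to1$ in probability.*

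*Proof.* Equation (2) gives $\Lambda\le N^{2/k}\lambda_C$ and $\lambda_C^k\le N^2\eta\Lambda^k$. Thus $\Lambda/\lambda_C\to1$.

A *cycle* $\sigma$ is a closed path with distinct nodes, taken up to rotation. Give it weight $\Lambda^{-|\sigma|}$, and call it short if $|\sigma|\le k$. Condition on the presence of a short cycle $\sigma$. Any other cycle meeting it alternates between $n\ge1$ arcs of $\sigma$, possibly of length zero, and $n$ nonempty paths with no link in $\sigma$. The conditional mean weight of all other short cycles meeting $\sigma$ is therefore at most
$$\sum_{n\ge1}\left(\frac{k\eta\Lambda}{\Lambda-1}\right)^n=O(k\eta). \tag{17}$$

For the lower bound, take $r\in[k/2,k]$ with $\operatorname{tr}P^r=\Lambda^r$, and let $Z$ count the cycles of length $r$ in $A$. Closed paths with a repeated node contribute at most
$$r\sum_{q=1}^{r-1}\|P^q\|\operatorname{tr}P^{r-q}\le k\eta T\Lambda^r$$
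to the trace. Hence $\mathbb EZ=(1-o(1))\Lambda^r/r$. By Eq. (17),
$$\operatorname{Var}Z/(\mathbb EZ)^2=O(k\Lambda^{-r}+k^2\eta)\to0.$$
Since $N\lambda^r\ge Z$, the lower bound follows.

For the upper bound, fix constants $K\ge2\Lambda/(\Lambda-1)$ and $0<\epsilon\le2/K$. Put $\delta=\epsilon/(6K)$ and fix an integer $L$ with $K^{1/L}\le1+\epsilon$. Call a cycle *heavy* if its weight exceeds $\delta$, and *light* otherwise. With probability tending to one, three properties hold in $A$.

1. The sum of products of weights over ordered pairs of distinct intersecting short cycles is below $\delta^2$. Its mean is $O(k\eta T)$, by Eq. (17).
2. No path of length at most $L$ joins two disjoint heavy cycles. A shortest such path shares no link with them, and heavy cycles require $\Lambda<1/\delta$. The failure probability is thus at most $T^2\eta\,\delta^{-L-2}$.
3. The sum of $((1+\epsilon)\Lambda)^{-|\sigma|}$ over cycles longer than $k$ is below $\delta$. Its mean tends to zero, because $\operatorname{tr}P^l\le N\lambda_C^l$.

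By property 1, heavy cycles are disjoint. Also, the total weight $W$ of short light cycles through any node satisfies $W^2\le\delta W+\delta^2$, so $W\le2\delta$. By property 2, a cycle $\sigma$ meets at most $1+|\sigma|/L$ heavy cycles.

Put $t=(1+\epsilon)^3\Lambda$, and let $D(U)$ be the principal minor of $I-A/t$ on the node set $U$, with $D(\emptyset)=1$. For $v\in U$,
$$D(U)=D(U\setminus v)-\sum_{\sigma:\ v\in\sigma\subset U}t^{-|\sigma|}D(U\setminus\sigma), \tag{18}$$
where the sum is over cycles of $A$. We use the induction familiar from the Lovász local lemma [18]. We claim that $D(U)/D(U\setminus v)\ge1/K$, and that this ratio is at least $1/(1+\epsilon)$ if no heavy cycle in $U$ contains $v$.

Assume the claim for smaller sets, and delete the remaining nodes of $\sigma$ one at a time. Each heavy cycle is destroyed by its first deletion. Hence
$$D(U\setminus\sigma)\le(1+\epsilon)^{|\sigma|}K^hD(U\setminus v),$$
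where $h$ counts the heavy cycles other than $\sigma$ that meet $\sigma$. After dividing Eq. (18) by $D(U\setminus v)$, the light cycles contribute at most $3K\delta=\epsilon/2$ to the sum. There is at most one heavy cycle, and it contributes at most $1/\Lambda\le1-2/K$. This proves the claim.

All principal minors are therefore positive, so $\lambda<t$. As $\epsilon$ can be arbitrarily small, the theorem follows. ∎

## IV. TESTS ON MODEL NETWORKS

### A. Correlated networks

We first verify the bottleneck condition for three families. The parameters $B\ge1$ and $M$ may depend on $N$.

**Corollary 4.** *For the ensembles of Sec. II, $\lambda/\lambda_R\to1$ in probability in each of the following cases.*

*(a) $P_{ij}=h_i\bar P_{ij}/h_j$, with $\bar P$ symmetric and $1\le h_i\le B$, and $\lambda_R\gg B\log^3N$.*

*(b) $P_{ij}=c_{ij}x_iy_j\le1$, with $x_i,y_j>0$ and $1\le c_{ij}\le\sqrt B$, and $\lambda_R\gg B\log^3N$.*

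*(c) $P$ has rank at most $M$, $\|P^r\|\le B\lambda_C^r$ for all $r$, and $\lambda_C\gg B(M\log N)^3+\sqrt{s_{max}}\,M\log N$. In this case also $\lambda/\lambda_C\to1$.*

Cases (a) and (b) allow any nonnegative reciprocity. Case (a) allows arbitrarily strong assortativity. Case (b) allows asymmetric correlations, with degrees restricted only by $P_{ij}\le1$. Case (c) covers Markovian networks with $M$ classes. If $P\psi=\lambda_C\psi$ with $\psi>0$, one may take $B=\max\psi/\min\psi$ there. Deleting self-links changes $\lambda$ by at most one and does not affect these conclusions.

*Proof.* In (a) and (b), take $k$ even, with $k/\log N\to\infty$ sufficiently slowly. Equation (8) gives $\sqrt{s_{max}}\le\Lambda$.

(a) We have $(m_r)_{ab}=h_a\,m_r(\bar P)_{ab}/h_b$. Consider states $(\pi,i)$, where $\pi$ is a finite list of ordered pairs of nodes and $i$ is a node. Join $(\pi,i)$ to $(\pi,j)$ with weight $\bar P_{ij}$. Join it also to $(\pi',j)$ with weight $\sqrt{S_{ij}}$ in both directions, where $\pi'$ is $\pi$ with $(i,j)$ appended.

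This defines a bounded self-adjoint operator. Its paths between states with empty lists are exactly the diagrams. The spectral theorem and Hölder's inequality give
$$m_r(\bar P)_{ab}\le\big[(m_k)_{aa}(m_k)_{bb}\big]^{r/(2k)}\le\Lambda^r\qquad(r\le k).$$
Thus $\theta\le(k+1)B/\Lambda$. The spectrum of $P$ is real, so $\lambda_C^k\le\operatorname{tr}P^k\le\Lambda^k$. Equation (6) gives $\lambda_R\le3\Lambda$, and hence $k^2\theta\to0$.

(b) For every $X\ge0$,
$$B^{-1}\operatorname{tr}(XP)\,P\le PXP\le B\operatorname{tr}(XP)\,P .$$
For $l<k$, choose $n$ with $n(l+1)\in[k/2,k]$. The left inequality gives
$$\big(\operatorname{tr}(m_lP)/B\big)^n\le\operatorname{tr}\big[(m_lP)^n\big]\le\Lambda^{n(l+1)}.$$
Therefore
$$\operatorname{tr}(m_lP)\le B\Lambda^{l+1},\qquad Pm_lP\le B^2\Lambda^{l+1}P. \tag{19}$$

Split a diagram at its first and last unpaired steps outside all brackets. The initial and final pieces are closed, so Eq. (8) bounds their weights. Separating diagrams with zero, one, or more such steps gives
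$$\|m_r\|\le\Lambda^r+(k+k^2B^2)\Lambda^{r-1}.$$
Hence $k^2\theta=O(k^3/\Lambda+k^5B^2/\Lambda^2)$.

Equation (19) also gives $\lambda_C^{k-1}\le B^2\Lambda^{k-1}$. Eventually $B\le\lambda_R\le3N$, so Eq. (6) yields $\lambda_R=O(\Lambda)$. Thus $k^2\theta\to0$.

(c) Put $\tau_r=\operatorname{tr}P^r/\lambda_C^r\in[0,M]$, and let $n/(M\log N)\to\infty$ slowly. The Fejér polynomial $1+2\sum_{r=1}^n(1-r/n)\zeta^r$ has nonnegative real part for $|\zeta|\le1$, and equals $n$ at $\zeta=1$. Summing it over the nonzero eigenvalues of $P/\lambda_C$ gives
$$\sum_{r=1}^n\tau_r\ge(n-M)/2\ge3n/8.$$
The terms with $r\le n/(8M)$ contribute at most $n/8$. So some $k\in(n/(8M),n]$ has $\tau_k\ge1/4$, and for this $k$ we have $\Lambda\ge4^{-1/k}\lambda_C$.

Let $G=\sum_rm_rz^r$. By Eq. (8), $z^2\mathcal S[G]\preceq fI$, where $f=s_{max}z^2\sum_q\Lambda^qz^q$ has $|f|\le ks_{max}/\Lambda^2=o(1/k)$. Hence
$$G\preceq\sum_rz^rP^r(1-f)^{-r-1},$$
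so $k^2\theta=O(k^3B/\lambda_C)\to0$. Equation (6) gives $\lambda_R/\lambda_C\to1$. ∎

For family (b) with $S=0$ and $B$ bounded, Eq. (19) gives $T=O(k)$ and $\eta=O(k\|P\|/\lambda_C)$. Theorem 3 then shows that $\lambda/\lambda_C\to1$ whenever $\liminf\lambda_C>1$ and $\|P\|\ll\lambda_C/\log^5N$.

### B. Uncorrelated networks with reciprocity

Let $P_{ij}=d_i^{out}d_j^{in}/(N\langle d\rangle)\le1$, with positive target degrees. Define $\lambda_0>\sqrt{s_{max}}$ as the unique solution of
$$\frac1{N\langle d\rangle}\sum_i\frac{d_i^{in}d_i^{out}}{\lambda_0-s_i/\lambda_0}=1. \tag{20}$$

**Corollary 5.** *In this ensemble, suppose that $\lambda_0\gg\log^3N$ and $\max_i\sum_jS_{ij}s_j\ll\lambda_0^4$. Then $\lambda/\lambda_0\to1$ in probability.*

*Proof.* The matrix $Q=P+\operatorname{diag}(s_i)/\lambda_0$ has the positive eigenvector $d_i^{out}/(\lambda_0-s_i/\lambda_0)$, with eigenvalue $\lambda_0$. Any $g$ in Eq. (5) has $g_i\ge1/t$, which forces $t>\lambda_0$. Hence $\lambda_R\ge\lambda_0$.

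Fix $\epsilon>0$, and let $g$ be the diagonal of $X=((1+\epsilon)\lambda_0-Q)^{-1}$. By Eq. (2), $g_j\le1/(\epsilon\lambda_0)$. Put $b_i=((1+\epsilon)\lambda_0-s_i/\lambda_0)^{-1}$. Equation (20) gives $\sum_iP_{ii}b_i\le1/(1+\epsilon)$. Since $P$ has rank one,
$$(PX)_{jj}=\frac{P_{jj}b_j}{1-\sum_iP_{ii}b_i}\le\frac{1+\epsilon}{\epsilon^2\lambda_0}.$$
Substitute these bounds into $(1+\epsilon)\lambda_0g_j=1+s_jg_j/\lambda_0+(PX)_{jj}$. For large $N$,
$$(Sg)_i\le\frac{s_i}{\lambda_0}+\frac{\sum_jS_{ij}s_j}{\epsilon\lambda_0^3}+\frac1{\epsilon^2}\le\frac{s_i}{\lambda_0}+\epsilon\lambda_0 .$$
Thus Eq. (5) holds at $t=(1+2\epsilon)\lambda_0$. It follows that $\lambda_R/\lambda_0\to1$, and Corollary 4(b) applies. ∎

When $S=0$, Eq. (20) gives $\lambda_0=\hat\lambda$. With reciprocity it describes the crossover between mean field and hub behavior.

For example, give $N^{2/5}$ nodes in- and out-degree $N^{2/5}$, and give the rest degree one. Take $S_{ij}=qP_{ij}(1-P_{ij})$ for $i\ne j$, with $0\le q\le1$. Then $\hat\lambda\sim\sqrt{d_{max}}$, $s_i\sim qd_i$, and $\sum_jS_{ij}s_j=O(\hat\lambda^3)$. Corollary 5 gives
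$$\frac{\lambda}{\hat\lambda}\to\frac{1+\sqrt{1+4q}}2 .$$
In the undirected case $q=1$, the estimate $\max(\hat\lambda,\sqrt{d_{max}})$ is too small by a factor equal to the golden ratio. This is the regime in which Ref. [1] cautioned against using that estimate.

### C. Failure caused by one link

Take a node $a$, then $\ell\ge5$ layers of $D$ nodes each, then a node $b$. Include every link from each of these $\ell+2$ classes to the next. Add the link $b\to a$ with probability $p$. This is a Markovian network with $S=0$ and $d_{max}=D$, and
$$\lambda_C=(pD^\ell)^{1/(\ell+2)}.$$
Its true eigenvalue is $D^{\ell/(\ell+2)}$ if $b\to a$ is present, and zero otherwise. Keep $\ell$ fixed and let $D\to\infty$.

For $p=1/D$ we have $\lambda_C\gg\sqrt{d_{max}}\log N$, yet $\lambda=0$ with probability tending to one. For $D^2$ disjoint copies of the same network, $\lambda=\mu_1=D^{1/(\ell+2)}\lambda_C$ with probability tending to one. The degree condition of Ref. [2] therefore gives neither a lower nor an upper bound for correlated directed networks. The second example also shows that $\mu_k$ cannot be replaced by $\lambda_C$ in Theorem 2.

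Finally, take one copy with $p=1/2$. For $1\le r\le\ell+1$ we have $\|P^r\|\le D^{r-1}\le2\lambda_C^{r+1}$. Also, $P^{\ell+2}/\lambda_C^{\ell+2}$ averages within classes. So the bound $\|P^r\|\le B\lambda_C^r$ holds for all $r$ with $B=2\lambda_C$, while $\lambda=0$ with probability $1/2$. For bounded $M$, the dependence on $B$ in Corollary 4(c) is therefore optimal up to the logarithmic factor.

## V. CONCLUSION

For networks with independent dyads and nonnegative reciprocity, we have identified two sources of error in the Markovian approximation. One is reciprocity at hubs. When the bottleneck condition holds, replacing $\lambda_C$ by $\lambda_R$ corrects this error exactly to leading order. The other is dependence on a few links. Theorem 2 shows that no further mechanism can make $\lambda$ much larger than $\max(1,\lambda_C)$.

The bottleneck condition is sufficient, and we do not claim that it is necessary for each ensemble or that its logarithmic factors are optimal. Our ensembles prescribe degrees in expectation. Exactly prescribed joint degree statistics, negatively correlated opposite links, and dependence among three or more nodes are not covered.
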